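\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{Short Proofs of Ikeda's Theorems on\\ Worst-case Strategy-proofness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ikeda (2026) proves that, with $n\ge2$ agents and $m\ge3$ alternatives, the anti-plurality rule with fixed-order tie-breaking is \emph{worst-case strategy-proof (WCSP)} exactly when $n\ge 2m-1$. We give a two-paragraph proof, in which the axiom itself supplies a profile containing at least $2m-1$ vetoes. We also give short proofs of the other four theorems of that paper under their original hypotheses. In particular, one lemma handles both the plurality rule and the Dowdall rule: for $n,m\ge3$ and any tie-breaking, a scoring rule violates WCSP if its second score is below the average of its first and last scores.
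\end{abstract}

\section{Introduction}
\emph{Strategy-proofness} asks that no agent ever gain by misreporting her preference. With three or more alternatives, the only onto voting rules that meet this demand are dictatorships (Gibbard, 1973; Satterthwaite, 1975). Weaker axioms are therefore needed to compare the rules in actual use. \emph{Non-obvious manipulability} (Troyan and Morrill, 2020) is one of them, but most familiar rules satisfy it (Aziz and Lam, 2021).

Ikeda (2026) proposes \emph{worst-case strategy-proofness (WCSP)}. It forbids a profitable misreport whenever truth-telling gives an agent the worst outcome that her truthful report can ever produce. Ikeda's main theorem says that, for $n\ge2$ agents and $m\ge3$ alternatives, the anti-plurality rule with fixed-order tie-breaking is WCSP exactly when $n\ge2m-1$ (Theorem~\ref{thm:apv}). Four further theorems, for the same range of $n$ and $m$, set this rule apart from other scoring rules. However ties are broken, a plurality rule is WCSP only when it is a two-agent dictatorship, and Borda and Dowdall rules never are (Theorems~\ref{thm:pv}--\ref{thm:dowdall}). If $n\ge m$ and ties are broken by a fixed order, every scoring rule except anti-plurality violates WCSP (Theorem~\ref{thm:other}).

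We give simpler, self-contained proofs of all five theorems. For necessity in Theorem~\ref{thm:apv}, the original proof assumes $n<2m-1$ and works out an agent's worst case. It finds two rarely vetoed alternatives by the pigeonhole principle, uses one of them to exclude her last choice, and then builds a worst-case scenario and manipulates it. We use the axiom as an existence statement instead: if an agent can gain by misreporting, then her truthful report must lead to something still worse at another profile. The bound $2m-1$ is obtained by adding up the vetoes at that profile, and her worst case for small $n$ never has to be determined.

The original proof of Theorem~\ref{thm:apv} is already elementary, and the savings are larger for Theorems~\ref{thm:pv}--\ref{thm:other}. Their original proofs take seventeen cases, along with three lemmas for two-agent plurality rules. We replace the eight plurality and Dowdall cases by one lemma about two profiles, which covers a larger class of rules. The three two-agent lemmas become one argument without induction. The six Borda cases become three, and the three constructions for Theorem~\ref{thm:other} become one.

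Section 2 sets up the model and the axiom. Section 3 contains the theorems, and Section 4 closes the paper. Three proofs are placed in the Appendix.

\subsection{Related work}
The closest work is Ikeda (2026), which contains the only earlier proofs that we know of. We keep its numbering of the theorems. We assume none of its results, but we borrow several of its constructions. The two explicit profiles in our proof of Theorem~\ref{thm:apv} are Ikeda's, and our sufficiency argument is the original one with its two cases merged. The use of cyclic profiles padded with pairs of ballots also comes from that paper. So do the two-agent profiles for the plurality and Dowdall rules, the change of ballot in Lemma~\ref{lem:low} (used there for plurality), and the idea of first excluding an agent's last choice for two-agent Borda rules. Our proof of Theorem~\ref{thm:pv} follows a pattern familiar from the two-agent case of the Gibbard--Satterthwaite theorem; see Barber\`a and Peleg (1990) and Sen (2001).

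The anti-plurality rule also stands out under other weak incentive axioms. Reijngoud and Endriss (2012) study its resistance to manipulation by agents who know only the winner of a poll. Arribillaga, Bonifacio, and Fernandez (2022) determine when it is regret-free truth-telling. Aziz and Lam (2021) determine when it is obviously manipulable, and they too find worst outcomes by counting vetoes.

\section{Preliminaries}

\subsection{Model}
The agents form a set $N=\{1,\ldots,n\}$ and the alternatives a set $X=\{x_1,\ldots,x_m\}$. \emph{Throughout the paper, $n\ge2$ and $m\ge3$.} A \emph{preference}, or \emph{ballot}, is a strict ranking of $X$, which we list from best to worst. We write $\mathcal P$ for the set of rankings. A \emph{voting rule} $f:\mathcal P^n\to X$ assigns a winner to each \emph{profile} $P=(P_i,P_{-i})$. It is \emph{dictatorial} if there is an agent whose first choice always wins.

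\subsection{Worst-case strategy-proofness}
Fix a voting rule $f$. We call $P_{-i}$ a \emph{worst-case scenario} for agent $i$ with preference $P_i$ if there is no $P'_{-i}$ such that $P_i$ ranks $f(P_i,P'_{-i})$ below $f(P_i,P_{-i})$.

\begin{dfn}[Ikeda, 2026]
The rule $f$ is \textbf{worst-case strategy-proof (WCSP)} if, whenever $P_{-i}$ is a worst-case scenario for an agent $i$ with preference $P_i$, there is no $P'_i$ such that $P_i$ ranks $f(P'_i,P_{-i})$ above $f(P_i,P_{-i})$.
\end{dfn}

The following consequence is used only for Theorems~\ref{thm:pv}--\ref{thm:other}.

\begin{lem}\label{lem:last}
Let $f$ be WCSP. If $P_i$ ranks $f(P)$ last, then $f(P'_i,P_{-i})=f(P)$ for every $P'_i$.
\end{lem}

\begin{proof}
No outcome is worse for agent $i$ than $f(P)$, so $P_{-i}$ is a worst-case scenario. Any change of winner would benefit her.
\end{proof}

\section{Main results}
Take numbers $s(1)\ge\cdots\ge s(m)$ with $s(1)>s(m)$. Each ballot gives $s(k)$ points to its $k$-th alternative, and the \emph{score} of an alternative is its total number of points. A positive affine transformation of $s$ preserves all comparisons of scores, so we take $s(1)=1$ and $s(m)=0$ unless stated otherwise.

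\begin{dfn}
A \textbf{scoring rule} for $s$ is a voting rule that always selects an alternative of highest score. It has \textbf{fixed-order tie-breaking} if, among those alternatives, it always selects the one of smallest index. It is
\begin{itemize}
\item an \textbf{anti-plurality rule} when $s(m-1)=1$;
\item a \textbf{plurality rule} when $s(2)=0$;
\item a \textbf{Borda rule} when $s(k)=\frac{m-k}{m-1}$ for all $k$;
\item a \textbf{Dowdall rule} when $s(k)=\frac{1/k-1/m}{1-1/m}$ for all $k$.
\end{itemize}
\end{dfn}

Unless fixed-order tie-breaking is specified, ties may be broken in any way, depending on the whole profile.

\subsection{Anti-plurality rules}
Say that an agent \emph{vetoes} the last alternative on her ballot. An anti-plurality rule selects an alternative with the fewest vetoes. We now prove the main theorem directly from the definitions.

\begin{thm}[Ikeda, 2026]\label{thm:apv}
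Let $f$ be an anti-plurality rule with fixed-order tie-breaking. Then $f$ is WCSP exactly when $n\ge2m-1$.
\end{thm}

\begin{proof}
$(\Longrightarrow)$ Let every agent rank $x_1$ second-last and $x_m$ last. Then $x_1$ wins, but agent~1 could elect $x_2$, which she prefers, by vetoing $x_1$. By WCSP this is not a worst-case scenario for her, so $x_m$ wins at some profile where she vetoes it. Since $x_m$ loses every tie, each other alternative has at least two vetoes at that profile. Hence $n\ge1+2(m-1)$.

$(\Longleftarrow)$ Take an agent, and let $a$ be her last choice. The other $n-1\ge2(m-1)$ agents can make $a$ win by vetoing every other alternative at least twice and never vetoing $a$. So $a$ wins in each of her worst-case scenarios. A misreport adds no veto to $a$ and removes none from any other alternative, so $a$ still wins.
\end{proof}

\subsection{Plurality rules}
The next lemma applies to plurality and Dowdall rules alike.

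\begin{lem}\label{lem:low}
If a scoring rule with $s(2)<\frac12$ is WCSP, then $n=2$ and $s(2)=0$.
\end{lem}

The proof is in Appendix~\ref{app:low}.

\begin{thm}[Ikeda, 2026]\label{thm:pv}
Let $f$ be a plurality rule. Then $f$ is WCSP exactly when $n=2$ and $f$ is dictatorial.
\end{thm}

\begin{proof}
$(\Longrightarrow)$ By Lemma~\ref{lem:low}, $n=2$. Say that an agent can \emph{force} $x$ if one of her ballots elects $x$ whatever the other agent reports. For distinct $x,y$, the winner at the profile $\big((x,\ldots,y),(y,\ldots,x)\big)$ is $x$ or $y$. By Lemma~\ref{lem:last}, the agent who ranks it last cannot change it. Thus
\begin{equation}\label{eq:force}
\text{for all distinct $x,y$, agent 1 can force $x$ or agent 2 can force $y$.}
\end{equation}
In particular, after renaming the agents if necessary, agent~1 can force some alternative $a$. Then agent~2 cannot force any $y\ne a$. Given any $x$, apply \eqref{eq:force} with $y\notin\{a,x\}$ to see that agent~1 can force $x$. By WCSP, truth-telling therefore gives her her first choice even in a worst-case scenario. So she is a dictator.

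$(\Longleftarrow)$ Under a dictatorship, no agent ever gains by misreporting.
\end{proof}

\subsection{Other scoring rules}

\begin{thm}[Ikeda, 2026]\label{thm:borda}
Every Borda rule violates WCSP.
\end{thm}

The proof is in Appendix~\ref{app:borda}.

\begin{thm}[Ikeda, 2026]\label{thm:dowdall}
Every Dowdall rule violates WCSP.
\end{thm}

\begin{proof}
Here $s(2)=\frac{m-2}{2(m-1)}$ lies strictly between $0$ and $\frac12$. Apply Lemma~\ref{lem:low}.
\end{proof}

\begin{thm}[Ikeda, 2026]\label{thm:other}
If $n\ge m$, then every WCSP scoring rule with fixed-order tie-breaking is an anti-plurality rule.
\end{thm}

The proof is in Appendix~\ref{app:other}. Combining Theorems~\ref{thm:apv} and~\ref{thm:other} gives a characterization.

\begin{cor}
Let $n\ge m$, and let $f$ be a scoring rule with fixed-order tie-breaking. Then $f$ is WCSP exactly when it is an anti-plurality rule and $n\ge2m-1$.
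\end{cor}

\section{Conclusion}
We have reproved the five theorems of Ikeda (2026) at their original strength. The threshold in the main theorem is the number of vetoes needed to elect a vetoed alternative that loses every tie: one for that alternative and two for each rival. The other four theorems rest mainly on the fact that, under WCSP, an agent who ranks the winner last cannot change the outcome. This fact holds for all WCSP rules, so it may also be useful outside the class of scoring rules.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:low}}\label{app:low}
Let $f$ be a WCSP scoring rule with $u=s(2)<\frac12$. Fix distinct alternatives $a,b,c$. Write $abc$ for a ballot with $a$ first, $b$ second, and $c$ \emph{last}, and similarly for the other orders of these letters. At a profile of such ballots, one of $a,b,c$ scores at least $n(1+u)/3>nu$, while any other alternative scores at most $nu$. So only $a$, $b$, or $c$ can win.

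Let $P$ consist of $k$ pairs of ballots $abc,\ bac$ and, if $n$ is odd, the \emph{cycle} $abc,\ bca,\ cab$. Thus $n=2k$ or $n=2k+3$. For $k\ge1$, obtain $P'$ by changing the ballot $abc$ of one pair to $cab$. The cycle gives equal points to $a,b,c$. Leaving these points out, the scores are
\[
\begin{array}{c|ccc}
 & a & b & c\\ \hline
P & k(1+u) & k(1+u) & 0\\
P' & k(1+u)-(1-u) & k(1+u)-u & 1
\end{array}
\]
When the cycle is present,
\begin{equation}\label{eq:ties}
\text{$b$ cannot win if tied with $a$, nor $c$ if tied with $b$, nor $a$ if tied with $c$.}
\end{equation}
Otherwise the agent in the cycle who ranks the winner last could unseat it by swapping her top two alternatives, contrary to Lemma~\ref{lem:last}.

If $n=3$, then $a,b,c$ all tie at $P$, and \eqref{eq:ties} leaves no winner.

If $n\ge4$, then $f(P)\in\{a,b\}$. We may take $f(P)=a$, by \eqref{eq:ties} if $n$ is odd and by exchanging the names $a$ and $b$ if $n$ is even. At $P'$, alternative $b$ leads $a$ by $1-2u>0$ and leads $c$ by $(k-1)(1+u)$. The latter is positive unless $n=5$, where \eqref{eq:ties} excludes $c$. So $f(P')=b$. The changed ballot ranks $b$ last, so Lemma~\ref{lem:last} gives $f(P)=b$, a contradiction.

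Hence $n=2$. At $P'=(cab,bac)$, the scores of $a,b,c$ are $2u,1,1$, so some agent ranks the winner last. If she swaps her top two alternatives, $a$ scores $1+u$ and the former winner still scores $1$. By Lemma~\ref{lem:last} the winner does not change, so $u=0$. \qed

\subsection{Proof of Theorem \ref{thm:borda}}\label{app:borda}
Suppose that a Borda rule is WCSP, and rescale its points to $m-1,\ldots,1,0$. In each profile below, $M$ is a list, possibly empty, of the alternatives not named, and $\overline M$ is its reverse. A ballot and its reverse together give $m-1$ points to every alternative. In Cases 1 and 2, the remaining agents cast such pairs of ballots and can be ignored.

\medskip\noindent
\textbf{Case 1. $n$ is odd.} Take the ballots
\[
(a,b,M,c),\qquad (b,c,\overline M,a),\qquad (c,a,M,b).
\]
Each of $a,b,c$ scores $2m-3$, and a member of $M$ scores at most $(m-2)+(m-3)$. So one of these three agents ranks the winner last. Swapping her top two alternatives puts her second choice strictly ahead of the winner, contrary to Lemma~\ref{lem:last}.

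\medskip\noindent
\textbf{Case 2. $n\ge4$ is even.} Take the ballots
\[
(a,M,b),\qquad (b,\overline M,a),\qquad (a,b,M),\qquad (b,a,M).
\]
Then $a$ and $b$ tie, at least three points ahead of every other alternative. By symmetry, let $a$ win. If agent~1 swaps her top two alternatives, $b$ alone has the highest score, and she still ranks it last. Swapping back then changes the winner, contrary to Lemma~\ref{lem:last}.

\medskip\noindent
\textbf{Case 3. $n=2$.} An agent's last choice scores at most $m-1$, which is the average score. If it won, all alternatives would tie, and she could unseat it by swapping her top two. By Lemma~\ref{lem:last} it therefore never wins. So an agent who gets her second-last choice is in a worst-case scenario. Now take the ballots
\[
(a,b,c),\ (b,a,c)\quad\text{if }m=3,\qquad\quad
(a,d,M,b,c),\ (b,c,\overline M,a,d)\quad\text{if }m\ge4.
\]
Both $a$ and $b$ score $m$, all others score less, and $c$ scores at most $m-2$. By symmetry, let $b$ win. It is agent~1's second-last choice. If she swaps $b$ and $c$, her first choice $a$ alone has the highest score. This contradicts WCSP. \qed

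\subsection{Proof of Theorem \ref{thm:other}}\label{app:other}
Let $n\ge m$, and take a scoring rule with fixed-order tie-breaking and $s(m-1)<1$. Let the first $m$ agents cast the $m$ cyclic shifts of a ranking $Q$, with agent~1 casting $Q$ itself. These ballots give equal points to all alternatives, whatever $Q$ is. Let the remaining agents alternate between $(x_2,x_1,\ldots)$ and $(x_1,x_2,\ldots)$, starting with the former. The scores $S$ do not depend on $Q$, and
\[
S(x)\le S(x_1)\le S(x_2)\le S(x_1)+1-s(2)\qquad\text{for all }x\notin\{x_1,x_2\}.
\]
So the winner $a$ is one of $x_1,x_2$. Call the other one $b$, and choose $Q=(\ldots,b,a)$.

Let agent~1 move $b$ to the top. The score of $a$ is unchanged, and $b$ gains $1-s(m-1)$, which is positive and at least $1-s(2)$. Thus $b$ now scores more than $a$ if $b=x_2$, and at least as much if $b=x_1$. Either way $a$ no longer wins. By Lemma~\ref{lem:last}, the rule is not WCSP. \qed

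\end{document}
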